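# The boundary layer of the symmetrized Euler scheme for a reflected diffusion, and how to remove it

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a uniformly elliptic diffusion with smooth coefficients, obliquely reflected in a smooth bounded domain. We compute the density of its symmetrized Euler scheme up to the boundary, with an error $O(h)$, uniformly for times bounded away from zero and at equilibrium. It differs from the true density by an explicit layer of height and width $\sqrt h$, built from one universal profile. For Brownian motion in dimension at least two, the layer is present in every such domain and for every smooth transversal reflection field. An explicit map, applied to the output of the scheme, removes it.

## 1. Introduction and main results.

Throughout, $D$ is a bounded connected open subset of $\mathbb R^d$ with $C^\infty$ boundary and inward unit normal $n$. We are given $C^\infty$ coefficients $\sigma,b$ on $\bar D$ and a $C^\infty$ vector field $V$ on $\partial D$, such that $a=\sigma\sigma^*$ is positive definite on $\bar D$ and $V\cdot n>0$. The reflected diffusion
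$$dX_t=\sigma(X_t)\,dW_t+b(X_t)\,dt+V(X_t)\,dL_t\tag{1.1}$$
has generator $\mathcal L=\frac12\sum a_{jk}\partial^2_{jk}+b\cdot\nabla$, with boundary condition $Vf=0$. Its semigroup $P_t$ has a positive density $p_t(x,y)$, smooth on $(0,\infty)\times\bar D\times\bar D$. Its invariant probability $\pi$ has a smooth positive density $p_{inv}$ (see Cattiaux (1992)).

Only the direction of $V$ matters, so we normalize it by
$$V\cdot n=\lambda:=\sqrt{n\cdot an}.\tag{1.2}$$
For small $r_0$, the formula $y=z+\rho V(z)$, with $z\in\partial D$ and $|\rho|<r_0$, defines coordinates on a neighborhood $\mathcal N$ of $\partial D$, in which $D$ is $\{\rho>0\}$. We extend $V$ to $\mathcal N$ by $V(y)=V(z)$, so that $V=\partial_\rho$. The *mirror* is the map $F(z,\rho)=(z,-\rho)$.

Fix $R>0$ such that $\mathcal N_R=\{0<d(\cdot,\bar D)\le R\}$ lies in $\mathcal N$. From a point $x$, the symmetrized Euler scheme $X^h$ of Bossy, Gobet and Talay (2004) draws
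$$Y=x+hb(x)+\sigma(x)W_h .$$
It moves to $Y$ if $Y\in\bar D$ and to $F(Y)$ if $Y\in\mathcal N_R$. In the remaining case it stays at $x$, following the convention of Cattiaux, León and Prieur (2017). If $\mathsf e(x)$ is the probability of this last case, the law at a positive time $t\in h\mathbb N$ is
$$P^h_t(x,dy)=p^h_t(x,y)\,dy+\mathsf e(x)^{t/h}\delta_x(dy),\qquad e_h:=\sup\mathsf e\le Ce^{-c/h}.\tag{1.3}$$
All densities of the scheme are taken in their versions that are continuous near $\partial D$.

Cattiaux, León and Prieur estimate $p_{inv}(y)$ by a kernel estimator built on $X^h$. Their estimator therefore reads the invariant density of the *scheme*, at one point. We ask what the mirror does to this density next to the wall, and whether the effect can be undone without knowing $p_{inv}$.

The answer involves three local quantities. Put $\alpha=\nabla\rho\cdot a\nabla\rho$. On $\partial D$ we have $\nabla\rho=n/\lambda$ and $\alpha=1$. With the conormal $\nu=an/\lambda$, we define on $\partial D$
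$$w=\nu-V,\qquad \gamma=\nabla^2\rho\,(\nu,\nu),\qquad \theta=2\mathcal L\rho-\partial_\rho\alpha .\tag{1.4}$$
The field $w$ is tangent to $\partial D$. It vanishes exactly when the reflection is conormal.

The answer also involves one function that does not depend on the model:
$$\psi(s)=-\frac{\zeta(1/2)}{\sqrt{2\pi}}-s+\sum_{k\ge1}\frac{1-e^{-s^2/2k}}{\sqrt{2\pi k}},\qquad s\ge0,\tag{1.5}$$
where $\zeta$ is the Riemann zeta function. We shall see that $\psi$ and its derivatives decrease rapidly. For $f\in C^\infty(\bar D)$ set
$$\Omega f(z,s)=\operatorname{div}(fV)(z)\,\psi(s)+\gamma(z)f(z)\,\psi''(s).\tag{1.6}$$

Finally, choose $r_1\in(0,r_0)$ with $\{-r_1\le\rho<0\}\subset\mathcal N_R$, and $\chi\in C_c^\infty([0,r_1))$ equal to $1$ near $0$. To a function $\omega(z,s)$ we associate the layer
$$[\omega](y)=\chi(\rho)\,\omega(z,\rho/\sqrt h),$$
extended by $0$ to $\bar D$.

**Theorem 1.7.** *For every $t_0>0$ there are $C,h_0>0$ such that, for $h\le h_0$, $x\in\bar D$ and $t\in h\mathbb N$ with $t\ge t_0$,*
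$$\big\|p^h_t(x,\cdot)-p_t(x,\cdot)-\sqrt h\,[\Omega p_t(x,\cdot)]\big\|_{L^\infty(D)}\le Ch .$$
*For $h\le h_0$ the scheme has a unique invariant probability $\pi^h=p^h_{inv}\,dy$, and*
$$\big\|p^h_{inv}-p_{inv}-\sqrt h\,[\Omega p_{inv}]\big\|_{L^\infty(D)}\le Ch .$$

In particular, on $\partial D$,
$$p^h_{inv}=p_{inv}+\sqrt{\frac h{2\pi}}\,\Big(-\zeta(\tfrac12)\operatorname{div}(p_{inv}V)+\zeta(\tfrac32)\,\gamma\,p_{inv}\Big)+O(h).\tag{1.8}$$
The first amplitude measures the failure of the mirror to preserve $\pi$. The second is absent for conormal reflection. The theorem gives the rate of convergence in every $L^q$.

**Corollary 1.9.**

1. *Uniformly in $x\in\bar D$ and $t\ge t_0$, the error $p^h_t(x,\cdot)-p_t(x,\cdot)$ is $O(h)$ on each compact subset of $D$, and $P^h_t(x,\cdot)-P_t(x,\cdot)$ is $O(h)$ in total variation. The same holds at equilibrium.*
2. *If $\gamma$ and $\operatorname{div}(p_{inv}V)$ vanish on all of $\partial D$, then $\|p^h_{inv}-p_{inv}\|_\infty=O(h)$. Otherwise, as $h\to0$,*
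$$\|p^h_{inv}-p_{inv}\|_{L^q(D)}\asymp h^{\frac12+\frac1{2q}}\qquad\text{for every }1\le q\le\infty .$$

The layer is rarely absent. Let $\mathrm{II}$ be the second fundamental form of $\partial D$, positive for a ball, and let $H$ be its trace.

**Corollary 1.10.**

1. *Fix $t>0$ and let $h=t/k\to0$. Then $\sup_x\|p^h_t(x,\cdot)-p_t(x,\cdot)\|_\infty$ is $O(h)$ if $w\equiv0$ and $\theta\equiv0$. In every other case it is of exact order $\sqrt h$.*
2. *Let $a=Id$ and $d\ge2$. If $2b\cdot n\ne H$ at some point where $\mathrm{II}$ is positive definite, then $\|p^h_{inv}-p_{inv}\|_\infty\asymp\sqrt h$. For $b=0$ this is the case for every $D$ and every $V$.*

The layer depends on the unknown density and on its gradient. It can nevertheless be removed using only (1.4). Let $\exp(\tau w)$ be the flow of $w$ on $\partial D$. Define $T_h(z,\rho)=(z',\rho')$, where $s=\rho/\sqrt h$ and
$$z'=\exp\big(-2\sqrt h\,\chi(\rho)\psi(s)\,w\big)(z),\qquad \rho'=\rho+h\chi(\rho)\Big(\theta(z')\int_0^s\psi+\gamma(z')\big(1+\psi'(s)\big)\Big).\tag{1.11}$$
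On the rest of $\bar D$, let $T_h$ be the identity.

**Theorem 1.12.** *For small $h$, $T_h$ is a diffeomorphism of $\bar D$. Let $\check p^h_t(x,\cdot)$ and $\check p^h_{inv}$ be the densities of the images of $p^h_t(x,y)dy$ and of $\pi^h$ under $T_h$. For every $t_0>0$ there is $C$ such that, for small $h$, all $x\in\bar D$ and all $t\in h\mathbb N$ with $t\ge t_0$,*
$$\|\check p^h_t(x,\cdot)-p_t(x,\cdot)\|_\infty+\|\check p^h_{inv}-p_{inv}\|_\infty\le Ch .$$

The chain is thus simulated as before, and one records $T_h(X^h_{kh})$ in place of $X^h_{kh}$.

We now compare with earlier work. Bossy, Gobet and Talay (2004) proved order one for smooth observables at finite time. Leimkuhler, Sharma and Tretyakov (2023) proved it for smooth observables at equilibrium as well, for a variant with bounded increments. Without a boundary, order one for the density is due to Bally and Talay (1996). At the end of their Section 2, Cattiaux, León and Prieur suggest that a similar density bound holds with reflection. At a fixed positive time, Corollaries 1.9 and 1.10 show that order one does hold inside $D$, and they determine exactly when it holds up to $\partial D$.

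A layer of size $\sqrt h$ is known at a formal and numerical level in Brownian dynamics. Lamm and Schulten (1983) and Peters and Barenbrug (2002) change the dynamics near the wall to reduce it. The closest work to ours is Singer, Schuss, Osipov and Holcman (2008). They use formal matched asymptotics, in dimension one and in a half-space with constant diffusion matrix, to identify the limiting boundary condition. Our half-line equation, and its solution by reflection and Fourier transform, appear there. To our knowledge, the remainder estimate, the two amplitudes in (1.6), the criteria of Corollary 1.10 and the map $T_h$ are new.

The constant $-\zeta(1/2)/\sqrt{2\pi}$ is familiar from projected and killed schemes; see Asmussen, Glynn and Pitman (1995) and Gobet and Menozzi (2010). The idea of post-processing the output of an ergodic scheme is taken from Vilmart (2015).

Section 2 constructs approximate solutions of the forward equation of the scheme. Section 3 passes to arbitrary initial laws and long times, and proves Theorem 1.7. Section 4 proves the other statements and returns to the kernel estimator. Section 5 gives two examples.

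## 2. The forward equation of the symmetrized Euler scheme.

Put $\varepsilon=\sqrt h$, and let $\phi,\Phi$ be the standard normal density and distribution function. Given local coordinates $(z^i)$ on $\partial D$, write $dy=J\,dz\,d\rho$ and $\tilde f=Jf$. Repeated indices $i$ are summed. We have $J(z,0)dz=\lambda\,dS$ and $J\operatorname{div}(fV)=\partial_\rho\tilde f$. On $\partial D$ define
$$Bf=\operatorname{div}(fV)-\theta f+\frac2\lambda\operatorname{div}_{\partial D}(\lambda fw),\quad\text{that is,}\quad J\,Bf=\partial_\rho\tilde f-\theta\tilde f+2\partial_i(w^i\tilde f).\tag{2.1}$$

In these coordinates, the terms of $\mathcal L$ that contain $\partial_\rho$ are $\frac\alpha2\partial_\rho^2+a^{i\rho}\partial_i\partial_\rho+(\mathcal L\rho)\partial_\rho$, and $a^{i\rho}=w^i$ on $\partial D$. Integration by parts gives, for smooth $f,v$ with $Vv=0$ on $\partial D$,
$$\int_D(f\,\mathcal Lv-v\,\mathcal L^*f)=\frac12\int_{\partial D}v\,Bf\,\lambda\,dS.\tag{2.2}$$
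Hence, for a finite signed measure $\mu$, the density $u(t)$ of $A_t\mu:=\mu P_t$ solves $\partial_tu=\mathcal L^*u$ with $Bu=0$. The principal part $V+2w$ of $B$ is transversal to $\partial D$.

We identify a function with the measure of which it is the density. We write $\|\mu\|$ for the total variation of $\mu$, and $\|\mu\|_\infty$ for the $L^\infty$ norm of its absolutely continuous part.

Extend $a$ and $b$ to $\mathbb R^d$ as $C_b^\infty$ functions, with $a$ uniformly elliptic, and let $g(x,\cdot)$ be the Gaussian density of $Y$. Set $Q_t\mu=\mu P_t^h$ and $Q=Q_h$. Then
$$Q\mu=\Big(\int k(x,y)\mu(dx)\Big)dy+\mathsf e\,\mu,\qquad k(x,y)=g(x,y)+1_{F(\mathcal N_R)}(y)\,\frac{J(Fy)}{J(y)}\,g(x,Fy).\tag{2.3}$$
The kernel $k$ is continuous on $\{0<\rho(y)<r_1\}$ and extends continuously to $\partial D$. The operator $Q$ is positive and contracts $\|\cdot\|$. Since $k\le Ch^{-d/2}$ and $e_h\le1/2$ for small $h$, iteration gives
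$$\|Q_t\mu\|_\infty\le Ch^{-d/2}\|\mu\|+e_h\|\mu\|_\infty\qquad(t\in h\mathbb N,\ t>0).\tag{2.4}$$

Let $\mathcal S$ be the Fréchet space of smooth functions on $\partial D\times[0,\infty)$ whose derivatives of all orders decrease faster than any power of $s$. The sign $\sim$ denotes an asymptotic expansion in $L^\infty(D)$: the terms of order less than $N$ leave a remainder $O(\varepsilon^N)$, for every $N$. A quantity is *negligible* if it is $O(\varepsilon^N)$ for every $N$.

**Lemma 2.5.** *There are differential operators $\mathcal M_j$ and continuous linear maps $\mathcal R_j:C^\infty(\bar D)\to\mathcal S$ and $\mathcal G_j:\mathcal S\to\mathcal S$ such that, uniformly for $f$ and $\omega$ in bounded sets,*
$$Qf\sim\sum_{j\ge0}\varepsilon^{2j}\mathcal M_jf+\sum_{j\ge1}\varepsilon^j[\mathcal R_jf],\qquad Q[\omega]\sim\sum_{j\ge0}\varepsilon^j[\mathcal G_j\omega].$$
*The first terms are $\mathcal M_0=I$, $\mathcal M_1=\mathcal L^*$,*
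$$\mathcal G_0\omega(z,s)=\int_0^\infty\big(\phi(s-r)+\phi(s+r)\big)\omega(z,r)\,dr,$$
$$\mathcal R_1f=\operatorname{div}(fV)\,\big(\phi(s)-2s\Phi(-s)\big)-\gamma f\,\phi''(s)+Bf\;\phi(s).\tag{2.6}$$

*Proof.* **The free step.** Extend $f$ to $\mathbb R^d$, with compact support, by a continuous linear extension operator. The substitution $x=y-\varepsilon\xi$ shows that $\int_{\mathbb R^d}f(x)g(x,y)dx$ is a smooth function of $\varepsilon$. It is even, as one sees by changing $\xi$ into $-\xi$. Its Taylor coefficients define the $\mathcal M_j$, and integration against a test function gives $\mathcal M_0=I$ and $\mathcal M_1=\mathcal L^*$.

Since $g(x,y)\le C\varepsilon^{-d}e^{-c|x-y|^2/h}$, the points $x$ at a fixed positive distance from $y$ contribute negligibly. This proves the expansions away from $\partial D$. Near $\partial D$ it allows us to work in one small chart, on which $\chi=1$.

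**Expansion near the boundary.** For $y=(z,\varepsilon s)$, with $s$ of either sign, put
$$If(z,s)=J(y)\int_Df(x)g(x,y)\,dx.$$
By (2.3), up to a negligible term,
$$(J\,Qf)(z,\varepsilon s)=If(z,s)+If(z,-s),\qquad s\ge0.\tag{2.7}$$
Write $x=(z,\varepsilon s)-\varepsilon\xi$ in coordinates, so that $x\in D$ means $\xi_d<s$. For $\varepsilon|s|$ and $\varepsilon|\xi|$ small,
$$\varepsilon^dJ(y)g(x,y)=m_0\exp\big(-\tfrac12|m_1\xi-\varepsilon m_2|^2\big),$$
where $m_0,m_1,m_2$ are smooth functions of $(z,\varepsilon s,\varepsilon\xi)$ and the matrix $m_1$ is invertible. Taylor's formula in $\varepsilon$ yields
$$\varepsilon^dJ(y)g(x,y)=\Gamma_z(\xi)\sum_{j<N}\varepsilon^jK_j(z,s,\xi)+O\big(\varepsilon^N(1+|s|)^Ne^{-c|\xi|^2}\big).\tag{2.8}$$
Here $K_0=1$, and the $K_j$ are polynomials in $(s,\xi)$ with coefficients smooth in $z$. The function $\Gamma_z$ is a centered Gaussian density. Its last marginal is $\phi$, because $\alpha=1$ on $\partial D$.

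For $f=[\omega]$, we integrate (2.8) against $J(z-\varepsilon\xi',\varepsilon r)\,\omega(z-\varepsilon\xi',r)$, where $\xi=(\xi',\xi_d)$ and $r=s-\xi_d>0$. Expand this factor in $\varepsilon$ at fixed $(\xi',r)$. Since $|s|\le r+|\xi|$, the decay in $r$ and $\xi$ absorbs every power of $s$. The coefficients are therefore smooth and rapidly decreasing as $|s|\to\infty$, with all their derivatives, and the remainder is $O(\varepsilon^N)$. We insert this in (2.7) and expand $1/J(z,\varepsilon s)$. This gives the $\mathcal G_j$ and the formula for $\mathcal G_0$.

For smooth $f$ and $s\ge0$, write the integral in $If(z,s)$ as $\int_{\mathbb R^d}-\int_{D^c}$. The first part is the free step. The second is an integral over $\{\xi_d>s\}$, and $If(z,-s)$ is an integral over $\{\xi_d<-s\}$. On both sets $|\xi|\ge s$, so the Gaussian factor again absorbs the powers of $s$. Expanding $\tilde f$ gives the $\mathcal R_j$. The two terms of order zero are $\mp\tilde f(z,0)\Phi(-s)$, and they cancel.

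Each coefficient is determined by the expansion at fixed $(z,s)$, so the definitions in different charts agree.

**Computation of $\mathcal R_1$.** By (2.8), $If=\tilde f(z,0)\Phi(s)+\varepsilon I_1(z,s)+O(\varepsilon^2)$ locally uniformly. We identify $I_1$ with a test function $v(z,s)\in C_c^\infty$. Up to a negligible term,
$$\iint v\,If\,dz\,ds=\iint_{r>0}\tilde f(z,\varepsilon r)\;\mathbb E\,v\big(z(Y),\rho(Y)/\varepsilon\big)\,dz\,dr .$$
Here $Y=x+\varepsilon Z+hb(x)$, with $x=(z,\varepsilon r)$ and $Z$ centered Gaussian of covariance $a(x)$. Put $\eta=\nabla\rho(x)\cdot Z$. To first order in $\varepsilon$,
$$\rho(Y)/\varepsilon=r+\eta+\varepsilon\big(b\cdot\nabla\rho+\tfrac12\nabla^2\rho(Z,Z)\big),\qquad z^i(Y)=z^i+\varepsilon\nabla z^i\cdot Z,\qquad \operatorname{Var}\eta=1+\varepsilon r\,\partial_\rho\alpha .$$
On $\partial D$, the vector $Z-\eta\nu$ is independent of $\eta$ and has covariance $a-\nu\otimes\nu$. There, consequently,
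$$\mathbb E\big[b\cdot\nabla\rho+\tfrac12\nabla^2\rho(Z,Z)\,\big|\,\eta\big]=\mathcal L\rho+\tfrac\gamma2(\eta^2-1),\qquad \mathbb E[\nabla z^i\cdot Z\,|\,\eta]=\eta\, w^i .$$
Let $\bar v$ be the convolution of $v$ with $\phi$ in the last variable. Gaussian integration by parts gives
$$\mathbb E\,v=\bar v+\varepsilon\Big(\frac r2\,\partial_\rho\alpha\,\partial_r^2+\mathcal L\rho\,\partial_r+\frac\gamma2\,\partial_r^3+w^i\partial_i\partial_r\Big)\bar v+O(\varepsilon^2),$$
with a remainder rapidly decreasing in $r$. We also have
$$\int_0^\infty r\bar v\,dr=\int v\,(s\Phi+\phi)\,ds,\qquad \int_0^\infty \partial_r^3\bar v\,dr=-\int v\,\phi''\,ds,$$
$$\int_0^\infty r\,\partial_r^2\bar v\,dr=-\int_0^\infty\partial_r\bar v\,dr=\int v\,\phi\,ds .$$
After an integration by parts in $z$, we obtain
$$I_1=\partial_\rho\tilde f\,(s\Phi+\phi)+\Big(\partial_i(w^i\tilde f)-\frac\theta2\tilde f\Big)\phi-\frac\gamma2\tilde f\,\phi''.$$
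By (2.7), $J\,\mathcal R_1f=I_1(z,s)+I_1(z,-s)-s\,\partial_\rho\tilde f$. In view of (2.1), this is (2.6). ∎

**Lemma 2.9.** *If $\kappa\in\mathcal S$ and $\int_0^\infty\kappa(z,s)ds=0$ for all $z$, then $(I-\mathcal G_0)\omega=\kappa$ has a solution $\omega\in\mathcal S$, depending linearly and continuously on $\kappa$. Moreover $\psi\in\mathcal S$, and*
$$(I-\mathcal G_0)\psi=\phi-2s\Phi(-s),\qquad (I-\mathcal G_0)\psi''=-\phi'',$$
$$\psi'(0)=-1,\qquad\psi''(0)=\frac{\zeta(3/2)}{\sqrt{2\pi}},\qquad\psi'''(0)=0,\qquad\int_0^\infty\psi=\frac14 .$$

*Proof.* Extend all functions evenly in $s$. Then $\mathcal G_0$ is convolution with $\phi$. The Fourier transform $\hat\kappa$ is smooth, has bounded derivatives, is even, and vanishes at $0$. So $\hat\kappa(\xi)/(e^{\xi^2/2}-1)$ is a Schwartz function, smoothly in $z$. Adding its inverse transform to $\kappa$ gives $\omega$.

The function $\phi(s)-|s|\Phi(-|s|)$ has second derivative $\phi-\delta_0$. Thus $\kappa=\phi-2|s|\Phi(-|s|)$ has transform $2\xi^{-2}(1-e^{-\xi^2/2})-e^{-\xi^2/2}$, which vanishes at $0$. The corresponding solution satisfies
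$$\hat\omega(\xi)=\frac2{\xi^2}-\frac1{e^{\xi^2/2}-1}=\frac2{\xi^2}-\sum_{k\ge1}e^{-k\xi^2/2}.$$
Integrating against $(\cos s\xi-1)/2\pi$ gives $\omega(s)-\omega(0)=\psi(s)-\psi(0)$. Next,
$$\omega(0)=\frac1{\pi\sqrt2}\int_0^\infty\Big(\frac1u-\frac1{e^u-1}\Big)\frac{du}{\sqrt u}=-\frac{\Gamma(1/2)\zeta(1/2)}{\pi\sqrt2}=\psi(0),$$
by the integral representation of $\zeta$ in the critical strip (Titchmarsh (1986), §2.7). Hence $\omega=\psi$.

The derivatives at $0$ are read from (1.5), and $2\int_0^\infty\psi=\hat\psi(0)=1/2$. Since $\psi'(0)=-1$, the even extension of $\psi''$ has transform $2-\xi^2\hat\psi=\xi^2/(e^{\xi^2/2}-1)$. Multiplication by $1-e^{-\xi^2/2}$ gives the transform of $-\phi''$. ∎

We next build two-scale correctors, in the classical manner of Vishik and Lyusternik (1957). Going to a high order compensates for the loss in (2.4). The main point is that no correction of order $\sqrt h$ appears in the interior.

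**Proposition 2.10.** *Let $0<t_1<T$. There is $C$ with the following property. For small $h$, $\|\mu\|\le1$ and $u(t)=A_t\mu$, there are functions $U(t)$, $t_1\le t\le T$, such that*
$$\|U(t)-u(t)-\varepsilon[\Omega u(t)]\|_\infty\le Ch,\tag{2.11}$$
$$\|Q_{t'}U(t)-U(t+t')\|_\infty\le Ch\qquad(t'\in h\mathbb N,\ t+t'\le T).\tag{2.12}$$
*In particular, $\|U(t)-u(t)\|\le Ch$ and $\|U(t)-u(t)\|_\infty\le C\sqrt h$.*

*Proof.* All derivatives of $u$ are bounded on compact time intervals of $(0,\infty)$, uniformly in $\mu$. Every bound below inherits this uniformity. Say that $U$ has *order $j$* if
$$QU(t)-U(t+h)\sim\sum_{i\ge j+2}\varepsilon^if_i(t)+\sum_{i\ge j+1}\varepsilon^i[\kappa_i(t)],\tag{2.13}$$
where $f_i$ and $\kappa_i$ are smooth functions of $t$, independent of $h$, with values in $C^\infty(\bar D)$ and $\mathcal S$ respectively.

**The first corrector.** Let $U_1=u+\varepsilon[\Omega u]$. Since $Bu=0$, formula (2.6) and Lemma 2.9 give $(I-\mathcal G_0)\Omega u=\mathcal R_1u$. By Lemma 2.5, Taylor's formula in time and $\partial_tu=\mathcal L^*u$, the function $U_1$ has order $1$. Moreover $f_3=0$, since only even powers of $\varepsilon$ occur in the interior part.

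We claim that $\int_0^\infty\kappa_2\,ds=0$. Let $v$ be smooth with $Vv=0$ on $\partial D$, and extend it smoothly to $\mathbb R^d$ with compact support. Then $\mathbb Ev(Y)=v+h\mathcal Lv+O(h^2)$. If the step from $x$ is reflected, then $|Y-x|\ge d(x,\partial D)$ and
$$|v(FY)-v(Y)|\le C|\rho(Y)|^3\le C|Y-x|^3.$$
So reflection changes the expectation by at most $Ch^{3/2}e^{-c\,d(x,\partial D)^2/h}$, and
$$\|P^h_hv-v-h\mathcal Lv\|_{L^1(D)}\le Ch^2 .$$
Now $U_1$ is bounded, and both $\varepsilon[\Omega u]$ and its time derivative are $O(h)$ in $L^1$. By (2.2),
$$\int_Dv\,\big(QU_1(t)-U_1(t+h)\big)=h\int_D(u\,\mathcal Lv-v\,\partial_tu)+O(h^2)=O(\varepsilon^4).$$
By (2.13), the left side also equals
$$\varepsilon^3\int_{\partial D}v\Big(\int_0^\infty\kappa_2\,ds\Big)\lambda\,dS+O(\varepsilon^4).$$
The restriction of $v$ to $\partial D$ is arbitrary, so the claim follows.

**Induction.** Suppose that $U_j$ has order $j$, and put $U_{j+1}=U_j+\varepsilon^ju_j+\varepsilon^{j+1}[\omega_{j+1}]$. By Lemma 2.5, $U_{j+1}$ has order $j+1$ provided that
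$$\partial_tu_j-\mathcal L^*u_j=f_{j+2},\qquad (I-\mathcal G_0)\omega_{j+1}=\kappa_{j+1}+\mathcal R_1u_j .$$
By (2.6), $\int_0^\infty\mathcal R_1u_j\,ds=\frac12Bu_j$. Thus Lemma 2.9 solves the second equation as soon as
$$Bu_j=-2\int_0^\infty\kappa_{j+1}\,ds .$$

For $j=1$ both data vanish, and we take $u_1=0$. For $j\ge2$, multiply both data by a smooth function of time. We choose it to vanish near the left end of the interval on which they are defined, and to equal $1$ slightly later. All compatibility conditions then hold. The oblique derivative problem with zero initial value therefore has a smooth solution, with Schauder estimates of every order (Ladyzhenskaya, Solonnikov and Ural'ceva (1968), Chapter IV, Theorem 5.3). Each step shortens the time interval by an arbitrarily small amount, so we may keep a neighborhood of $[t_1,T]$.

Take $U=U_{d+3}$. Since $u_1=0$, (2.11) holds. Also $\|QU(t)-U(t+h)\|_\infty\le Ch^{2+d/2}$. Summing at most $T/h$ such errors with the help of (2.4) gives (2.12). The last assertion follows from $\|[\omega]\|_{L^1}=O(\varepsilon)$. ∎

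## 3. Arbitrary initial laws and long time behaviour.

### 3.1. First bounds in total variation.

We use the following result of Bossy, Gobet and Talay (2004, Theorem 1). Their treatment of very large increments differs from ours, but on bounded time intervals this changes the law only by $O(h^{-1}e^{-c/h})$.

**Theorem 3.1.** *Let $f\in C^5(\bar D)$ satisfy $Vf=V\mathcal Lf=0$ on $\partial D$. For small $h$ and $t\in h\mathbb N$ with $t\le T$,*
$$\sup_{\bar D}|P^h_tf-P_tf|\le C(T)\,h\,\|f\|_{C^5}.$$

Let $\bar P_t$ and $\bar P^h_t$ be the semigroups of the diffusion and of the Euler scheme on $\mathbb R^d$, without reflection. For measurable $f$ with $|f|\le1$ and $t\in h\mathbb N\cap(0,1]$,
$$\|\bar P_tf\|_{C^k}\le C_k\,t^{-k/2},\qquad \sup|\bar P^h_tf-\bar P_tf|\le Ch\,t^{-1/2}.\tag{3.2}$$
The first bound is classical (Friedman (1964), Chapter 9). The second follows by integration from Gobet and Labart (2008, Theorem 2.3), which bounds the difference of the densities by $Ch\,t^{-(d+1)/2}e^{-c|x-y|^2/t}$.

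Put $E_t=Q_t-A_t$. Operator norms refer to the total variation.

**Lemma 3.3.** *Let $0<t_1<T$. For small $h$, and $t,t'\in h\mathbb N$ with $t_1\le t\le T$ and $0\le t'\le T$:*

1. *$\|Q_{t'}f\|_\infty\le C\|f\|_\infty$ for every bounded function $f$;*
2. *$\|E_{t'}A_t\|\le Ch$;*
3. *$\|A_tE_{t'}\|\le Ch$;*
4. *$\|E_t\|\le Ch^{1/12}$.*

*Proof.* We use Proposition 2.10 on $[t_1,2T]$.

1) Take $\mu=\pi$. Then $U(t_1)\ge c>0$ for small $h$, and $Q_{t'}U(t_1)\le C$ by (2.12). The claim follows from the positivity of $Q$.

2) For $\|\mu\|\le1$, write
$$E_{t'}A_t\mu=Q_{t'}(u-U)(t)+\big(Q_{t'}U(t)-U(t+t')\big)+(U-u)(t+t').$$
Each term is $O(h)$ in total variation.

3) If $|f|\le1$, then $P_tf$ is bounded in $C^5$ and satisfies the conditions of Theorem 3.1. Since $(A_tE_{t'}\mu)(f)=\mu\big((P^h_{t'}-P_{t'})P_tf\big)$, that theorem gives the claim.

4) As in Theorem 2.6 of Cattiaux, León and Prieur (2017), we compare with the unreflected processes over a short final interval. Choose $\tau\in h\mathbb N$ with $\tau\asymp h^{1/3}$, and put $\delta=\tau^{1/4}$. Let $\chi_\delta:\bar D\to[0,1]$ be smooth, equal to $0$ within distance $\delta$ of $\partial D$ and to $1$ beyond distance $2\delta$, with $\|\chi_\delta\|_{C^k}\le C_k\delta^{-k}$. Let $|f|\le1$, extended by zero outside $\bar D$, and put $f_1=\chi_\delta\bar P_\tau f$. Then $f_1\in C_c^\infty(D)$ and $\|f_1\|_{C^5}\le C\tau^{-5/2}$.

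Start from a point of the support of $\chi_\delta$. By Doob's inequality, each unreflected process leaves $D$ by time $\tau$ with probability at most $C\tau/\delta^2=C\delta^2$. Until then it coincides with the corresponding reflected process. With (3.2), this gives on all of $\bar D$
$$\max\big(|P^h_\tau f-f_1|,\ |P_\tau f-f_1|\big)\le1-\chi_\delta+C\delta .$$
Therefore
$$|P^h_tf-P_tf|\le|(P^h_{t-\tau}-P_{t-\tau})f_1|+(P^h_{t-\tau}+P_{t-\tau})(1-\chi_\delta)+C\delta .$$
The density $p_{t-\tau}$ is bounded, so $P_{t-\tau}(1-\chi_\delta)\le C\delta$. Apply Theorem 3.1 to $f_1$ and to $\chi_\delta$. The right side is then at most $C(h\tau^{-5/2}+h\delta^{-5}+\delta)\le Ch^{1/12}$. ∎

### 3.2. Proof of Theorem 1.7.

The poor exponent in Lemma 3.3 (4) improves by iteration. The device is similar to the one used for rough initial data by Bramble, Schatz, Thomée and Wahlbin (1977).

Put $m=6d+13$, and choose $\tau\in h\mathbb N$ such that $S=m\tau\in[t_0/4,t_0/2]$. By Lemma 3.3 (4),
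$$\|E_\tau^{m-1}\|\le Ch^{1+d/2}.$$
Since $Q_\tau-E_\tau=A_\tau$, telescoping gives
$$Q_S=E_\tau^m+\sum_{j=0}^{m-1}Q_{S-(j+1)\tau}\,A_\tau E_\tau^j.\tag{3.4}$$

**Total variation.** By Lemma 3.3 (3), the terms with $j\ge1$ have norm $O(h)$. The term $j=0$ differs from $A_S$ by $E_{S-\tau}A_\tau$, which is $O(h)$ by Lemma 3.3 (2). Hence $\|E_S\|\le Ch$. The identity $E_{S+t'}=Q_{t'}E_S+E_{t'}A_S$ extends this bound to $[S,2S]\cap h\mathbb N$.

Since $p_S$ is bounded below, $A_S$ contracts measures of zero mass by a factor $1-c<1$. The identity $E_{t+S}=E_SQ_t+A_SE_t$ then gives $\|E_{t+S}\|\le Ch+(1-c)\|E_t\|$. We conclude that
$$\|E_t\|\le Ch\qquad\text{for all }t\in h\mathbb N,\ t\ge S.\tag{3.5}$$

**Smoothing.** The operator $E_\tau$ also satisfies (2.4). Hence
$$\|E_\tau^m\mu\|_\infty\le Ch^{-d/2}\|E_\tau^{m-1}\mu\|+e_h\big(Ch^{-d/2}\|\mu\|+\|\mu\|_\infty\big)\le C\|\mu\|+e_h\|\mu\|_\infty .$$
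In the other terms of (3.4), $A_\tau E_\tau^j\mu$ is a function bounded by $C\|\mu\|$, so Lemma 3.3 (1) applies. Therefore
$$\|Q_S\mu\|_\infty\le C\|\mu\|+e_h\|\mu\|_\infty.\tag{3.6}$$

**The transition density.** Let $t\ge t_0$, so that $t\ge2S$. Apply Proposition 2.10 on $[t_0/4,t_0]$ to $\mu=A_{t-2S}\delta_x$. Then $u(S)=p_{t-S}(x,\cdot)$ and $u(2S)=p_t(x,\cdot)$.

The measure $\mu'=Q_{t-S}\delta_x-U(S)$ satisfies $\|\mu'\|\le Ch$ by (3.5), and $\|\mu'\|_\infty\le Ch^{-d/2}$ by (2.4). From (3.6) and (2.12),
$$\|Q_t\delta_x-U(2S)\|_\infty\le\|Q_S\mu'\|_\infty+\|Q_SU(S)-U(2S)\|_\infty\le Ch .$$
Together with (2.11), this is the first assertion.

**The invariant density.** By the first assertion, $p^h_t\ge c>0$ for small $h$ and $t\in[t_0,t_0+1]\cap h\mathbb N$. Doeblin's theorem gives a unique invariant probability $\pi^h$, to which $P^h_t(x,\cdot)$ converges in total variation. By (2.3), $(1-\mathsf e)\pi^h$ has density $\int k(x,\cdot)\pi^h(dx)$. So $\pi^h$ has a density, which is continuous near $\partial D$.

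As $t\to\infty$, $p^h_t(x,\cdot)\to p^h_{inv}$ in $L^1$, and $p_t(x,\cdot)=A_1A_{t-1}\delta_x\to p_{inv}$ in $C^1(\bar D)$. Passing to the limit along an almost everywhere convergent subsequence proves the second assertion. ∎

## 4. Sharp errors and correction of the samples.

### 4.1. When the layer is present.

Since $\psi'(0)\ne0$, $\psi'''(0)=0$ and $\psi''(0)\neq0$, the functions $\psi$ and $\psi''$ are linearly independent on $[0,1]$.

*Proof of Corollary 1.9.* The layer is negligible on compact subsets of $D$, and $\varepsilon[\Omega f]$ is $O(\varepsilon^{1+1/q})$ in $L^q$. With Theorem 1.7 and (1.3), this gives all the upper bounds.

Suppose that one of the two amplitudes is not identically zero. Then $\Omega p_{inv}\not\equiv0$ on $\partial D\times[0,1]$. On the strip $\{0\le\rho\le\varepsilon\}$, the term $\varepsilon[\Omega p_{inv}]$ has $L^q$ norm at least $c\,\varepsilon^{1+1/q}$. On the same strip the remainder has norm $O(\varepsilon^{2+1/q})$. This gives the lower bound. ∎

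*Proof of Corollary 1.10.* 1) Suppose that $w\equiv0$ and $\theta\equiv0$. Then $\gamma=\nabla^2\rho(V,V)=0$, because $\rho$ is affine along each line $z+\mathbb RV(z)$. The condition $Bp_t(x,\cdot)=0$ reads $\operatorname{div}(p_t(x,\cdot)V)=0$. So the layer vanishes.

Conversely, suppose that the error is not of exact order $\sqrt h$. By Theorem 1.7, $\operatorname{div}(p_t(x,\cdot)V)=0$ on $\partial D$ for every $x$. Let $f$ be smooth with $Bf=0$. By the semigroup property, $\operatorname{div}((A_{t'}f)V)=0$ on $\partial D$ for all $t'\ge t$.

For $d<q<\infty$, the semigroup $A$ is analytic on $L^q(D)$, and its generator has domain $\{f\in W^{2,q}:Bf=0\}$ (Lunardi (1995), Section 3.1). Thus $t'\mapsto A_{t'}f$ is continuous on $[0,\infty)$ and analytic on $(0,\infty)$, with values in $W^{2,q}\subset C^1(\bar D)$. It follows that $\operatorname{div}(fV)=0$ on $\partial D$, and by (2.1),
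$$\theta f=\frac2\lambda\operatorname{div}_{\partial D}(\lambda fw).$$
The restriction of $f$ to $\partial D$ is arbitrary. This forces $w\equiv0$, and then $\theta\equiv0$.

2) Let $a=Id$, and let $\delta$ now denote the signed distance to $\partial D$, positive inside. Since $V=n-w$, Taylor's formula along $z+\rho V(z)$ gives $\delta=\rho-\frac12\mathrm{II}(w,w)\rho^2+O(\rho^3)$. Hence $\nabla^2\rho=-\mathrm{II}+\mathrm{II}(w,w)\,n\otimes n$ on $\partial D$, where $\mathrm{II}$ is extended by zero in the normal direction. So
$$\gamma=\mathrm{II}(w,w),\qquad\theta=2b\cdot n-H-\mathrm{II}(w,w).\tag{4.1}$$

Suppose that both amplitudes vanish identically. On the open set where $\mathrm{II}$ is positive definite, $\gamma=0$ gives $w=0$. There, $Bp_{inv}=0$ gives $\theta p_{inv}=0$, that is, $2b\cdot n=H$. This contradicts the assumption, and Corollary 1.9 applies.

Finally, at a point of $\partial D$ farthest from the origin, $\mathrm{II}$ is positive definite and $H>0$. The assumption therefore holds when $b=0$. ∎

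Extrapolation in the step size does not remove the first amplitude. Fix $k_i>0$ and weights $c_i$ with $\sum c_i=1$. The layer of $\sum c_i\,p_{inv}^{k_ih}$ has profile $\sum c_i\sqrt{k_i}\;\Omega p_{inv}(z,s/\sqrt{k_i})$. Its slope at $s=0$ is $-\operatorname{div}(p_{inv}V)$, whatever the weights.

### 4.2. Removing the layer.

*Proof of Theorem 1.12.* The map $T_h$ is the composition of $(z,\rho)\mapsto(z',\rho)$ and $(z',\rho)\mapsto(z',\rho')$. The first is a diffeomorphism, since it is a flow map for each $\rho$. Its Jacobian is
$$1-2\varepsilon\chi\psi\,\partial_iw^i+O(h).$$
The second is the identity for $\rho\ge r_1$, and it fixes $\rho=0$ because $\psi'(0)=-1$. Its Jacobian is
$$\partial\rho'/\partial\rho=1+\varepsilon\chi(\theta\psi+\gamma\psi'')+O(h).$$
So it too is a diffeomorphism for small $h$.

Let $f$ be $p_t(x,\cdot)$ with $t\ge t_0$, or $p_{inv}$. These functions are uniformly bounded in $C^2$. Let $f^h$ be the corresponding density of the scheme. We have
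$$\tilde f\circ T_h=\tilde f-2\varepsilon\chi\psi\,w^i\partial_i\tilde f+O(h).$$
With the determinant taken in the coordinates $(z,\rho)$, this gives
$$(\tilde f\circ T_h)\det DT_h=\tilde f+\varepsilon\chi\Big(\big(\theta\tilde f-2\partial_i(w^i\tilde f)\big)\psi+\gamma\tilde f\psi''\Big)+O(h).$$
Since $s\psi$ and $s\psi''$ are bounded, the coefficients of $\psi$ and $\psi''$ may be evaluated at $\rho=0$, at a cost $O(h)$. There $Bf=0$ gives $\theta\tilde f-2\partial_i(w^i\tilde f)=J\operatorname{div}(fV)$. By Theorem 1.7,
$$(\tilde f\circ T_h)\det DT_h=J\big(f+\varepsilon[\Omega f]\big)+O(h)=Jf^h+O(h).$$
The image density $\check f^h$ satisfies $\big((J\check f^h)\circ T_h\big)\det DT_h=Jf^h$. Hence $\check f^h=f+O(h)$ on $\{0\le\rho\le r_1\}$. On the rest of $D$, $T_h$ is the identity and the layer vanishes. ∎

### 4.3. Kernel estimation at the boundary.

Let $K$ be continuous with compact support, and put $K_\ell=\ell^{-d}K(\cdot/\ell)$. For the stationary scheme, the estimator $\frac1M\sum_{k=1}^MK_\ell(y-X^h_{kh})$ has mean $K_\ell*\pi^h(y)$. The part of its bias due to the time step is therefore $K_\ell*(\pi^h-\pi)(y)$.

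**Corollary 4.2.** *Let $z\in\partial D$. If $\ell\to0$ and $h/\ell^2\to0$, then*
$$\frac\ell h\,K_\ell*(\pi^h-\pi)(z)\longrightarrow\lambda(z)\Big(\frac14\operatorname{div}(p_{inv}V)+\gamma\,p_{inv}\Big)(z)\int_{n(z)^\perp}K .$$
*If the samples are replaced by $T_h(X^h_{kh})$, this part of the bias is at most $Ch\|K\|_{L^1}$, for small $h$, at every point of $\bar D$ and for every bandwidth.*

*Proof.* The remainder in Theorem 1.7 contributes $O(h)=o(h/\ell)$. The layer contributes
$$h\iint K_\ell\big(z-z'-\varepsilon sV(z')\big)\,\chi(\varepsilon s)\,\Omega p_{inv}(z',s)\,J(z',\varepsilon s)\,dz'\,ds .$$
The integrand vanishes unless $|z'-z|\le C\ell$. Rescale $z'-z$ by $\ell$ in a chart and use dominated convergence. The limit follows from $\int_0^\infty\psi=1/4$ and $\int_0^\infty\psi''=1$. The last assertion follows from Theorem 1.12. ∎

## 5. Two examples.

For $a=Id$ and normal reflection, (2.1) and (4.1) turn Theorem 1.7 into
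$$\frac{p^h_{inv}(y)}{p_{inv}(y)}=1+\sqrt h\,(2b\cdot n-H)(z)\;\psi\Big(\frac{d(y,\partial D)}{\sqrt h}\Big)+O(h)$$
near the boundary, with $\psi(0)\approx0.5826$. Simulated Brownian motion is thus depleted on the wall where $H>0$, and it accumulates where $H<0$.

The numerical experiments of Cattiaux, León and Prieur use $b(x)=-\beta x/(1+|x|^2)$, with $\beta>1$, in a centered disc. If the radius is $r$, the relative error on the wall is
$$\psi(0)\Big(\frac{2\beta r}{1+r^2}-\frac1r\Big)\sqrt h+O(h).$$
The uniform order is one for the single radius $r=(2\beta-1)^{-1/2}$, and one half for all the others.

To see the second amplitude, take Brownian motion in the unit disc with $V=n+c\,\mathbf t$, where $\mathbf t$ is the unit tangent and $c$ is a constant. Here $J=1-(1+c^2)\rho$, so on the circle $\operatorname{div}V=\theta=-(1+c^2)$ and $\gamma=c^2$. Thus $B1=0$, and $\pi$ is uniform for every $c$. By (1.8), the relative error on the wall is
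$$\sqrt{\frac h{2\pi}}\Big((1+c^2)\,\zeta(\tfrac12)+c^2\,\zeta(\tfrac32)\Big)+O(h).$$
Its leading term changes sign at an angle of reflection of about $48^\circ$, although the layer itself never vanishes.

## 6. Concluding remarks.

For smooth elliptic data, and at times bounded away from zero, the symmetrized Euler scheme has order one in total variation and for the density in the interior. The only obstruction to order one in the uniform norm is the layer (1.6), and the map (1.11) removes it. We have not tracked how the constants depend on the dimension or on $t_0$, so we make no claim about Gaussian bounds in small time. The profile $\psi$ was computed for Gaussian increments, and the proofs do not cover corners or degenerate diffusion matrices.
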